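# What Is a Quota Worth? The Value of Commitment in Robust Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver who knows neither the state-independent bias of a sender nor the experiments she can run minimizes his worst-case regret by committing to a quota (Bergemann, Gan and Li, 2026). We ask by what factor this commitment reduces his regret, in finite decision problems where the sender can always withhold all information. With two actions the largest possible factor is $3+2\sqrt2$. With $n$ actions the supremum lies between $n-1$ and $n+O(\sqrt n)$. Under quadratic loss with a rich enough action set, the factor is exactly $4$ for every nondegenerate prior, and the optimal quota is the prior shrunk halfway to its mean. Finally, there are problems with payoffs in $[0,1]$ in which commitment lowers regret from at least $1-\varepsilon$ to at most $\varepsilon$. Such problems need $\exp(\Omega(1/\varepsilon))$ actions, and $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ actions suffice.

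***JEL*:** D81, D82, D83

## 1 Introduction

### 1.1 Motivation

A bank relies on an analyst to design a screen for fraudulent accounts. Depending on the result, it can do nothing, send an alert, open a review, or freeze the account. The analyst cares about catching fraud, but she also has private reasons to like some responses more than others. The bank knows neither these reasons nor the screens she could build.

Bergemann, Gan and Li (2026), henceforth BGL, show that the bank should announce a *quota*. It fixes how often each response will be used and lets the screen decide only which accounts receive it. No other rule has lower worst-case regret. BGL also observe that a receiver without commitment can lose the entire value of information.

These results leave open how much the quota accomplishes. The receiver must choose it before learning whether the evidence will be excellent or useless, and these two cases call for very different distributions of actions. One might expect every quota to waste a fixed share of the value of information. We therefore study the *value of commitment*,
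$$
\Gamma=\frac{\text{worst-case regret without commitment}}{\text{worst-case regret under the optimal rule}}.
$$
Throughout, actions and states are finite and the sender can always provide no information.

We start with quadratic loss. If the action set contains the relevant points, the problem has a closed-form solution in every dimension (Theorem 1). The regret-minimizing quota is the prior shrunk halfway to its mean, and $\Gamma=4$. Binary actions give a similar picture, since the largest possible value is $3+2\sqrt2\approx5.83$ (Proposition 2).

These two cases suggest a universal constant, but none exists. Our main result is that the supremum of $\Gamma$ over problems with $n$ actions is asymptotic to $n$ (Theorem 2). The lower bound comes from the bank's problem. Suppose that fraud is rare and that each response is much more costly than the previous one when it hits an innocent account. Then a quota with geometrically declining shares loses about the value of one response, however many responses there are.

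The upper bound covers all payoffs, priors and finite state spaces. Its proof uses experiments that mix good advice with false alarms. These make an action desirable more often than the quota permits. The same method gives the sharp rate at which $\Gamma$ can grow with the rarity of an event when the number of states is fixed (Theorem 3).

In the bank's problem, the largest payoffs dwarf the value of information. Our last result shows that this feature is not needed (Theorem 4). We construct problems with payoffs in $[0,1]$ in which full information is worth almost $1$, yet a single quota is almost costless under every experiment. We also show that such problems must be exponentially large.

### 1.2 Related Work

The closest work is BGL, whose model and optimality theorem we take as given. They characterize the optimal quota for two actions as the one that equalizes two errors. With more actions they identify it for the max-min criterion, and they do not bound its regret relative to the value of information. Gan and Li (2026) place the problem in a broader theory of screening for feasible sets, with known preferences, and characterize undominated and Bayesian-optimal mechanisms. Guo and Shmaya (2023) compute min-max regret in project choice, where payoffs are verifiable.

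Quotas align incentives in Jackson and Sonnenschein (2007) and Frankel (2014). Ball and Kattwinkel (2023) bound their error when there are finitely many linked decisions or the type distribution is misestimated. Our quota must serve all experiments, from no information to full information. Letchford, Korzhyk and Conitzer (2014) measure the value of commitment by an extremal ratio, as we do, but for Stackelberg games.

Estimation with a constrained output distribution has been studied for a *known* experiment by Blau and Michaeli (2018) and Freirich, Michaeli and Meir (2021). From that work we borrow the use of a posterior draw to fix the output distribution. Our geometric quota resembles the calibration of p-values in Shafer et al. (2011). The construction in Section 6 uses randomness extractors (Nisan and Zuckerman, 1996). We adapt the usual probabilistic existence proof (see Radhakrishnan and Ta-Shma, 2000) to maps that respect prefixes.

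## 2 Model

### 2.1 Payoff Environment

A *problem* consists of a finite action set $A$, a finite state space $\Omega$, a full-support prior $\rho$, and a utility $u(a,\omega)$ for the receiver (he). The sender (she) has utility $u(a,\omega)+v_B(a)$, where the bias $v_B$ is arbitrary.

An experiment $\pi$ is a distribution of posteriors $\mu$ with mean $\rho$. We write $\pi_0$ for no information and $\pi_1$ for full information. The sender chooses from a compact set $\Pi$ of experiments that contains $\pi_0$. Before she does so, and without knowing $(v_B,\Pi)$, the receiver commits to a rule that maps the experiment and the posterior to a lottery over actions.

Let $u^*(\pi)$ be the receiver's payoff when he uses $\pi$ optimally. For a quota $q\in\Delta A$, let $U(q,\pi)$ be his highest payoff from $\pi$ when the marginal distribution of his action must equal $q$. The *quota rule* attains $U(q,\pi)$ for each $\pi$. The *value of information* is
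$$
I=u^*(\pi_1)-u^*(\pi_0),
$$
and we assume $I>0$.

### 2.2 Regret and the Value of Commitment

Regret is $\max_{\pi\in\Pi}u^*(\pi)$ minus the receiver's expected payoff. For $\gamma\in[0,1)$, the $\gamma$-generalized regret weights these two terms by $\gamma$ and $1-\gamma$. Define
$$
R_\gamma(q,\pi)=\gamma u^*(\pi)-(1-\gamma)U(q,\pi).
$$

We use the following result of BGL (Theorem 1 and Section 4.2). *The lowest worst-case $\gamma$-generalized regret over all decision rules equals $\min_q\max_\pi R_\gamma(q,\pi)$, and the quota rule of a minimizing $q$ attains it.* In particular, the min-max regret is
$$
R^*=\min_qR(q),\qquad R(q)=\max_\pi\,[u^*(\pi)-U(q,\pi)].
$$

A receiver without commitment takes an optimal action at each posterior. BGL compute his regret when the prior-optimal action is unique. The appendix contains the short extension to ties.

**Lemma 1 (Regret without Commitment).** *However he breaks ties, a receiver without commitment has worst-case regret $I$.*

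**Definition 1 (Value of Commitment).** The value of commitment is $\Gamma=I/R^*$.

The proof of Theorem 2 shows that $R^*>0$. Thus $1/\Gamma$ is the share of the value of information that the best rule loses in the worst case. It is unchanged if we rescale $u$ or add a function of the state to it.

**Remark 1.** The availability of $\pi_0$ matters. Let $\omega\in\{-1,0,1\}$ have probabilities $(\frac14,\frac12,\frac14)$, and let $u(a,\omega)=a\omega$ with $a\in\{0,1\}$. If every experiment had to reveal whether $\omega=0$, the receiver could meet the quota $\frac12$ at no cost by adjusting his action in that state.

## 3 Quadratic Loss

Let $\Omega\subset\mathbb R^d$ and $u(a,\omega)=-|a-\omega|^2$. Denote the prior mean by $\bar\omega$ and let $\sigma^2=\mathbf E|\omega-\bar\omega|^2$. For $k\in[0,1]$, let $q_k$ be the distribution of $\bar\omega+k(\omega-\bar\omega)$.

**Theorem 1 (Optimal Quota under Quadratic Loss).** *Fix $\gamma\in[0,1)$ and let*
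$$
k=\min\Big\{1,\frac{\gamma}{2(1-\gamma)}\Big\}.
$$
*Suppose that $A\subset\mathbb R^d$ contains $\Omega$, $\bar\omega$ and the support of $q_k$. Then $q_k$ is the unique optimal quota, and its worst-case $\gamma$-generalized regret is $(1-\gamma)(1-k)^2\sigma^2$. In the case $\gamma=\frac12$ this gives $R^*=\sigma^2/4$ and $\Gamma=4$.*

The receiver can meet the quota by drawing a state from his posterior and shrinking it toward the prior mean. With $k=\frac12$, better information improves this procedure at exactly the rate at which it improves the posterior mean. The gap between the two is then the same for every experiment.

*Proof.* Translate so that $\bar\omega=0$. Fix $\pi$, and let $s\le\sigma^2$ be the expected squared norm of the posterior mean. Then $u^*(\pi)\le s-\sigma^2$.

Draw $\tilde\omega$ from the posterior, conditionally independently of $\omega$. It has distribution $\rho$, and $\mathbf E\langle\tilde\omega,\omega\rangle=s$. The action $k\tilde\omega$ meets the quota, so $U(q_k,\pi)\ge2ks-(1+k^2)\sigma^2$. Hence
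$$
R_\gamma(q_k,\pi)\le(1-\gamma)(1-k)^2\sigma^2-[\gamma-2k(1-\gamma)](\sigma^2-s)\le(1-\gamma)(1-k)^2\sigma^2.
$$

Now take any quota $q$, and let $(a,\omega)$ be distributed as under its quota rule at $\pi_1$. Under $\pi_0$ the receiver loses $\mathbf E|a|^2+\sigma^2$. The definition of $k$ gives $\gamma(1-k)=2k(1-k)(1-\gamma)$. Together with
$$
k|a-\omega|^2+(1-k)|a|^2=|a-k\omega|^2+k(1-k)|\omega|^2,
$$
this yields
$$
kR_\gamma(q,\pi_1)+(1-k)R_\gamma(q,\pi_0)=(1-\gamma)\big[(1-k)^2\sigma^2+\mathbf E|a-k\omega|^2\big].
$$
So $q$ does no better than $q_k$, and it does strictly worse unless $a=k\omega$ almost surely. The last claim follows from $R(q)=2\max_\pi R_{1/2}(q,\pi)$ and $I=\sigma^2$. ∎

## 4 The Value of Commitment in General Problems

Let $\Gamma_n$ be the supremum of $\Gamma$ over all problems with $n$ actions.

**Theorem 2 (Number of Actions).** *For every $n\ge2$,*
$$
n-1\ \le\ \Gamma_n\ \le\ n+12\sqrt n+600\log_2(10n)+17.
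$$
*In particular, $\Gamma_n/n\to1$. Two states suffice for the lower bound.*

**Theorem 3 (Rare Events).** *Let $\lambda=\ln(1/\delta)$. Every problem with $m$ states, each of prior probability at least $\delta$, satisfies*
$$
\Gamma\le600\log_2m+(1+o(1))\frac{\lambda}{\ln\lambda},
$$
*where $o(1)$ depends only on $\delta$ and vanishes as $\delta\to0$. There are such problems with two states and $\Gamma\ge(1-o(1))\lambda/\ln\lambda$.*

Section 4.1 constructs the extremal problems. Section 4.2 develops the experiments used against an arbitrary quota, and Section 4.3 proves both theorems. We have not optimized the constants in the lower-order terms.

### 4.1 Ladders

Fix an integer $L\ge1$, a base $B\ge2$, and $0<\delta\le B^{-L}$. In the *ladder* problem, $\Omega=\{0,1\}$, $\rho(1)=\delta$, $A=\{0,\dots,L\}$, and
$$
u(a,1)=\frac a\delta,\qquad u(a,0)=-\frac1{1-\delta}\sum_{i=1}^aB^i.
$$
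The expected payoff of any strategy is a sum over rungs:
$$
\sum_{i=1}^L\big[\Pr(a\ge i\mid\omega=1)-B^i\Pr(a\ge i\mid\omega=0)\big].\tag{1}
$$
Action $0$ is optimal under the prior, and $I=L$.

**Proposition 1 (Geometric Quota).** *In the ladder problem, the quota with $q(\{a\ge i\})=2B^{-i-1}$ for $i=1,\dots,L$ satisfies $R(q)\le1+2L/B$.*

This quota uses each rung so seldom that false alarms cost almost nothing. It still uses each rung at least as often as an unconstrained receiver would use the next one. The receiver therefore lags by at most one rung.

*Proof.* Fix $\pi$ and rank its posteriors by $\mu(1)$, breaking ties at random. Let $\phi(p)$ be the probability, conditional on $\omega=1$, that the posterior lies in the top fraction $p$. Then $\phi$ is nondecreasing and $p\le\phi(p)\le1$. Any randomized test of the posterior that is passed with probability at most $p$ is passed with probability at most $\phi(p)$ in state $1$.

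If the $i$-th term of (1) is positive, then $\Pr(a\ge i\mid\omega=0)<B^{-i}$. This implies $\Pr(a\ge i)\le\delta+B^{-i}\le2B^{-i}$. Therefore
$$
u^*(\pi)\le\sum_{i=1}^L\phi(2B^{-i}).
$$

To meet the quota, take $a\ge i$ on the top fraction $p_i=2B^{-i-1}$. Since $\phi(p_i)\ge p_i$, we have $\Pr(a\ge i\mid\omega=0)\le p_i$. Thus
$$
U(q,\pi)\ge\sum_{i=1}^L\big[\phi(2B^{-i-1})-2/B\big].
$$
The difference telescopes and is at most $1+2L/B$. ∎

### 4.2 Diluted Experiments

Consider any problem, any $r>0$, and any quota $q$ with $R(q)\le r$. Let $a_0$ be optimal under the prior. Subtract $u(a_0,\cdot)$ from all payoffs and divide them by $r$. In these units $u(a_0,\cdot)=0$ and $R(q)\le1$.

For an event $E$, write $u(a;E)=\sum_{\omega\in E}\rho(\omega)u(a,\omega)$. The *cost* of an action is the loss from taking it without information, $c(a)=-u(a;\Omega)\ge0$. The experiment $\pi_0$ gives
$$
\sum_aq(a)c(a)\le1.\tag{2}
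$$
The *value* and the *weight* of a set $S\subseteq A$ are
$$
F(S)=\mathbf E\Big[\max_{a\in S\cup\{a_0\}}u(a,\omega)\Big],\qquad W(S)=\sum_{a\in S}(1+c(a)).
$$
Our task is to bound $F(A)=I/r$.

The basic tool is an experiment that recommends action $a$ on an event $E_a$ and also issues false alarms for $a$ at rate $\nu_a$. To have low regret, the quota must contain a mass of about $\nu_a$ of actions that are nearly as good as $a$ on $E_a$.

**Lemma 2 (Dilution).** *Let $(E_a)_{a\in S}$ be disjoint events, and let $\nu_a>0$ satisfy $\sum_{a\in S}\nu_a\le\nu<1$. Put $D_a(b)=u(a;E_a)-u(b;E_a)$. There are lotteries $T_a\in\Delta A$ with $\sum_a\nu_aT_a\le q$ and $\sum_a\ell_a\le1$, where*
$$
\ell_a=\sum_bT_a(b)\big[(1-\nu)D_a(b)-\nu_ac(a)\big]^+.
$$

*Proof.* In state $\omega$, send signal $a\in S$ with probability $\nu_a+(1-\nu)\mathbf 1[\omega\in E_a]$. Send a residual signal otherwise. Let $T_a$ be the lottery that the quota rule uses after signal $a$. This signal has probability at least $\nu_a$, which gives the first inequality.

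Taking action $b$ after signal $a$ contributes
$$
y_a(b)=(1-\nu)u(b;E_a)-\nu_ac(b)
$$
to the ex ante payoff. Its shortfall from the best action is at least $[y_a(a)-y_a(b)]^+$. Since $c(b)\ge0$, signal $a$ contributes at least $\ell_a$ to regret. The residual signal contributes a nonnegative amount, and total regret is at most $1$. ∎

We apply this lemma separately to cheap and to costly actions. A cheap action has many substitutes in the quota, so a small sample from the quota can replace most of a set of such actions. Repeating this replacement gives the next bound, which we prove in the appendix.

**Lemma 3 (Cheap Actions).** *Every nonempty $S\subseteq A$ satisfies $F(S)\le600\log_2(2W(S))$.*

Costly actions must have a small quota, by (2). A few false alarms exhaust it and force the receiver to use cheaper actions. To measure the resulting loss, fix $B\ge4$ and define, for $i\ge1$,
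$$
S_i=\{a:c(a)<B^i\},\qquad J_i=F(S_{i+1})-F(S_i).
$$
Thus $J_i$ is the value added by the $i$-th band of costs.

**Lemma 4 (Costly Actions).** *The sum of $J_i$ over any $N$ indices is at most $N+6\sqrt{BN}+4B+1$.*

*Proof.* Let $Q_i=q(A\setminus S_i)$ and $t_i=\sqrt{Q_iB^{i+1}}$. By (2), $Q_i\le B^{-i}$ and
$$
\sum_{i\ge1}t_i^2=B\sum_aq(a)\sum_{i\ge1:\,B^i\le c(a)}B^i\le2B.\tag{3}
$$

Fix $i$ with $J_i>0$ and write $z=B^{i+1}$. In each state where $S_{i+1}$ strictly improves on $S_i$, select a best action in $S_{i+1}$. For each selected action $a$, let $E_a$ be the event on which it is selected. Let $g_a>0$ be the ex ante improvement on that event. Then $\sum_ag_a=J_i$, and $D_a(b)\ge g_a$ for all $b\in S_i$.

Take $\nu\in(Q_i,1)$ and apply Lemma 2 with $\nu_a=\nu g_a/J_i$. Since $c(a)<z$,
$$
\ell_a\ge T_a(S_i)\,\frac{\nu_a}{\nu}\,\big[(1-\nu)J_i-\nu z\big]^+.
$$
Moreover, $\sum_a\nu_aT_a(S_i)\ge\nu-Q_i$. Summing over $a$ gives
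$$
(1-\nu)J_i\le\frac{\nu}{\nu-Q_i}+\nu z.
$$

If $Q_i=0$, letting $\nu\downarrow0$ gives $J_i\le1$. Otherwise choose
$$
\nu=Q_i+\sqrt{Q_i/z}\le\tfrac32B^{-i}<\tfrac12.
$$
The right-hand side then equals $(1+t_i)^2$, and $1/(1-\nu)\le1+2\nu\le2$. In all cases,
$$
J_i\le1+3B^{-i}+4t_i+2t_i^2.
$$
Sum this over the $N$ indices. We have $\sum_i3B^{-i}\le1$, while (3) and Cauchy–Schwarz give $4\sum t_i\le6\sqrt{BN}$ and $2\sum t_i^2\le4B$. ∎

### 4.3 Proofs of the Bounds

*Proof of Theorem 2.* Take $B=4$ in Lemma 4. At most $n$ bands are nonempty, and $W(S_1)\le5n$. Lemmas 3 and 4 give
$$
I/r=F(S_1)+\sum_iJ_i\le600\log_2(10n)+n+12\sqrt n+17.
$$
This holds for every $r>R^*$. Hence $R^*>0$, and the upper bound follows. For the lower bound, take $L=n-1$ in Proposition 1 and let $B\to\infty$. ∎

*Proof of Theorem 3.* Use the units of Section 4.2, with $r=R^*$ and an optimal quota $q$. Under $\pi_1$, let $\ell_\omega$ be the expected shortfall of the quota rule in state $\omega$. Then $\sum_\omega\rho(\omega)\ell_\omega\le1$.

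By Markov's inequality, in state $\omega$ the rule takes an action with shortfall at most $2\ell_\omega$ with probability at least $\frac12$. These actions have total quota at least $\delta/2$. By (2), one of them costs at most $2/\delta$. With $N=\lfloor\log_B(2/\delta)\rfloor$, it follows that $F(A)\le F(S_{N+1})+2$.

The value $F(S_1)$ is attained by a subset of at most $m$ actions, whose weight is at most $m(1+B)$. Lemmas 3 and 4 now give
$$
\Gamma\le600\log_2\big(2m(1+B)\big)+N+6\sqrt{BN}+4B+3.
$$
For small $\delta$, choose $B=\lambda/(\ln\lambda)^2$. Then $N=(1+o(1))\lambda/\ln\lambda$ and $B=o(N)$, which proves the upper bound.

For the lower bound, apply Proposition 1 with $B=\lambda$ and $L=\lfloor\lambda/\ln\lambda\rfloor$. Then $B^L\le1/\delta$ and $L/B\to0$. ∎

## 5 Binary Actions

For the binary-action environment of BGL, with any finite number of states, we can determine the supremum exactly.

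**Proposition 2 (Two Actions).** *$\Gamma_2=3+2\sqrt2$. This value is attained when the receiver must match one of two equally likely states.*

Every rule in a binary-action problem therefore risks more than 17 percent of the value of information. The proof, in the appendix, uses the two kinds of error identified by BGL. One experiment makes the quota too small, another makes it too large, and a weighted average of the two losses is bounded below independently of the quota.

## 6 Bounded Payoffs

In a ladder with many rungs, the value of information is tiny compared with the range of payoffs. We now ask whether commitment can also turn an almost total loss of that range into an almost zero loss.

**Theorem 4 (Nearly Costless Quotas).**

1. *For every integer $L\ge10$ there is a problem with payoffs in $[0,1]$, a uniform prior, and $|A|=|\Omega|=L^{8L^2}$, in which $I\ge1-1/L$ and the uniform quota has regret at most $4/L$.*
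2. *If payoffs lie in $[0,1]$ and $R^*\le\varepsilon\le1$, then*
$$
\min\{|A|,|\Omega|\}\ge\frac\varepsilon4\,2^{I/(600\varepsilon)}.
$$

In the construction, an action is a forecast at $L$ levels of detail, and each correct level earns $1/L$. A forecast that is often correct at level $j$ must be fairly spread out at that level, because the state is uniform. The receiver gives up one level of detail to turn this partial randomness into nearly uniform randomness. As in the ladder, he lags by one level.

Let $K=L^{7L}$, and let $X$ be an alphabet of size $M=L^{8L}$. Write $z_{\le j}$ for the first $j$ letters of a string $z$.

**Definition 2 (Scrambler).** A scrambler $h$ is specified by one permutation $\sigma_w$ of $X$ for each string $w$ of length $1,\dots,L-1$. For $1\le j\le L$ it maps $X^j$ to $X^{j-1}$ by
$$
h(z)=\big(\sigma_{z_{\le1}}(z_2),\ \sigma_{z_{\le2}}(z_3),\ \dots,\ \sigma_{z_{\le j-1}}(z_j)\big).
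$$

A scrambler respects prefixes, in that $h(z_{\le i})=h(z)_{\le i-1}$. For each fixed $z_1$ it is a bijection in the remaining letters, so it maps uniform strings to uniform strings.

Call a random string $Z\in X^j$ *spread* if $\Pr(Z=z)\le K/M^j$ for all $z$. Distances between distributions are in total variation. The following lemma is proved in the appendix.

**Lemma 5 (Extraction).** *For $L\ge10$ there are scramblers $h_1,\dots,h_{L^6}$ with the following property. If $1\le j\le L$, $Z\in X^j$ is spread, and $Y$ is an independent uniform index, then $h_Y(Z)$ is within $1/L$ of uniform.*

*Proof of Theorem 4.* We first define the problem. Let $A=\Omega=X^L$, and let $h_0$ delete the last letter of a string. Let $\Lambda_j(\omega)\subseteq X^j$ consist of the images of $\omega$ under all compositions of $L-j$ maps from $h_0,h_1,\dots,h_{L^6}$. Set
$$
u(a,\omega)=\frac1L\sum_{j=1}^L\mathbf 1\big[a_{\le j}\in\Lambda_j(\omega)\big].
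$$
Every composition preserves uniformity. Hence, for each $z\in X^j$,
$$
\Pr\big(z\in\Lambda_j(\omega)\big)\le\frac{(L^6+1)^L}{M^j}\le\frac K{L^3M^j}.\tag{4}
$$
It follows that $u^*(\pi_0)\le1/L$. Since $u(\omega,\omega)=1$, we have $I\ge1-1/L$.

Now fix an experiment, and let $a$ be an optimal action at the posterior $\mu$. Let $\tau$ be the largest $j$ such that $\mu$ assigns probability at least $1/L$ to the event $a_{\le j}\in\Lambda_j(\omega)$. Put $\tau=0$ if there is no such $j$. The receiver forms an action $b$ by padding $h_Y(a_{\le\tau})$ with independent uniform letters. If $\tau=0$, he draws $b$ uniformly.

This change loses little. If $2\le j\le\tau$ and $a_{\le j}\in\Lambda_j(\omega)$, then $b_{\le j-1}=h_Y(a_{\le j})\in\Lambda_{j-1}(\omega)$. Therefore
$$
L\,u(a,\omega)\le L\,u(b,\omega)+1+\sum_{j>\tau}\mathbf 1\big[a_{\le j}\in\Lambda_j(\omega)\big].
$$
By the choice of $\tau$, the last sum has posterior expectation at most $1$. Replacing $a$ by $b$ thus costs at most $2/L$.

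The action $b$ is also nearly uniform. On the event $\{\tau=j,\ a_{\le j}=z\}$, the posterior probability of $z\in\Lambda_j(\omega)$ is at least $1/L$. So (4) gives
$$
\Pr(\tau=j,\ a_{\le j}=z)\le\frac K{L^2M^j}.
$$
If $j\ge1$ and $\Pr(\tau=j)\ge L^{-2}$, then $a_{\le j}$ is spread conditional on $\tau=j$. By Lemma 5, $b$ is then conditionally within $1/L$ of uniform. The other values $j\ge1$ have total probability at most $1/L$. Hence $b$ is within $2/L$ of uniform.

By a maximal coupling, the receiver can make his action exactly uniform by changing $b$ with probability at most $2/L$. This uses only $b$ and independent randomness, and it costs at most another $2/L$. Part 1 follows.

For part 2, use the units of Section 4.2 with $r=\varepsilon$. Every action costs at most $1/\varepsilon$. Some set $S$ of at most $N=\min\{|A|,|\Omega|\}$ actions contains a best action for every state, and $W(S)\le2N/\varepsilon$. Lemma 3 gives $I/\varepsilon\le600\log_2(4N/\varepsilon)$. ∎

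## 7 Conclusion

When the sender can withhold all information, the effectiveness of the optimal quota depends sharply on the decision problem. It loses one quarter of the value of information under quadratic loss with a rich action set, and more than a sixth in any binary choice. With $n$ actions the share can fall to about $1/n$, and asymptotically no lower. In both of our constructions the receiver has graded responses, and he meets the quota by being about one grade more cautious than the evidence warrants.

Two gaps remain. We have not determined the second-order term of $\Gamma_n$. Also, for payoffs in $[0,1]$, we locate the least number of actions compatible with $I\ge\frac12$ and $R^*\le\varepsilon$ only between $\exp(\Omega(1/\varepsilon))$ and $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$.

## Appendix: Proofs of Auxiliary Results

*Proof of Lemma 1.* The receiver always obtains at least $u^*(\pi_0)$, so his regret is at most $I$.

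Fix $0<\eta<\min_\omega\rho(\omega)$. Ties between distinct payoff vectors occur on finitely many hyperplanes. We can therefore choose a posterior $\mu$ with $(1-\eta)\mu\le\rho$ at which all optimal actions have the same payoff vector. Call the set of these actions $C$, and let $\pi'$ induce $\mu$ with probability at least $1-\eta$.

Since $I>0$, the actions in $C$ are suboptimal in some state. They are thus taken strictly less often under $\pi_1$ than under $\pi'$. A sender with $\Pi=\{\pi_0,\pi',\pi_1\}$ and a large enough bias for $C$ does not choose $\pi_1$. The receiver then obtains at most $u^*(\pi')$, which tends to $u^*(\pi_0)$ as $\eta\to0$. ∎

*Proof of Lemma 3.* We first bound the value of one action and then show how to halve the weight of a set.

**Step 1.** We claim that $F(\{a\})\le12+3c(a)$. Let $E=\{\omega:u(a,\omega)>0\}$ and $f=u(a;E)=F(\{a\})$.

Apply Lemma 2 twice, each time to a single action whose false-alarm rate is $\nu=\frac34$. Use $a$ with the event $E$ the first time, and $a_0$ with the complement of $E$ the second time. In the second application, $D_{a_0}(b)=u(b;E)+c(b)\ge u(b;E)$. We obtain lotteries $T,T'\le\frac43q$ with
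$$
\sum_bT(b)\,[f-u(b;E)-3c(a)]^+\le4,\qquad\sum_bT'(b)\,[u(b;E)]^+\le4.
$$
The measure $\min\{T,T'\}$ has mass at least $2-\frac43=\frac23$. Adding the two inequalities on this common part gives $\frac23[f-3c(a)]^+\le8$, which proves the claim. Since $F$ is subadditive,
$$
F(S)\le12\,W(S)\quad\text{for every }S.\tag{5}
$$

**Step 2.** Suppose $W=W(S)\ge48$. We claim that some $S'\subseteq A$ has $W(S')\le W/2$ and $F(S')\ge F(S)-432$.

Choose disjoint, possibly empty, events $(E_a)_{a\in S}$ with $F(S)=\sum_au(a;E_a)$, and put $\nu_a=24/W$. Since $|S|\le W$ and $\lfloor W/48\rfloor\ge W/96$, we can split $S$ into at most $96$ groups of size at most $W/48$. Apply Lemma 2 to each group with $\nu=\frac12$. This gives lotteries with $\nu_aT_a\le q$ for each $a$, and $\sum_{a\in S}\ell_a\le96$.

Define the set of substitutes for $a$ by
$$
G_a=\{b:D_a(b)\le4\ell_a+2\nu_ac(a)\}.
$$
It contains $a$. By Markov's inequality $T_a(G_a)\ge\frac12$, so $q(G_a)\ge12/W$. Any set $S'$ that meets every $G_a$ satisfies
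$$
F(S')\ge F(S)-\sum_{a\in S}\big(4\ell_a+2\nu_ac(a)\big)\ge F(S)-384-48.
$$

We find such a set by the standard method of sampling and alteration (Alon and Spencer, 2016). Include each $b\in A$ independently with probability $\min\{1,Wq(b)/8\}$. By (2), the expected weight of this sample is at most $W/4$. It misses a given $G_a$ with probability at most $e^{-3/2}<\frac14$. Add every $a\in S$ whose set $G_a$ is missed. The resulting set meets every $G_a$ and has expected weight at most $W/2$, so some realization is as claimed.

**Step 3.** After at most $\log_2W(S)$ applications of Step 2, the weight is below $48$. By (5), the remaining value is at most $576$. Hence
$$
F(S)\le432\log_2W(S)+576\le600\log_2(2W(S)).\qquad∎
$$

*Proof of Proposition 2.* Normalize so that action $0$ is optimal under the prior and pays zero, and so that $I=1$. Call a state good if action $1$ has a positive payoff there, and bad otherwise. Let $\beta_+$ be the probability of a good state, so that action $1$ pays $1/\beta_+$ on average in good states. Write its average payoff in bad states as $-1/\beta_-$. Optimality of action $0$ gives $0<\beta_-\le1-\beta_+$.

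Let $q$ be the quota for action $1$, and put
$$
t=\sqrt2-1,\qquad p=\beta_++t\beta_-,\qquad p'=\beta_-+t\beta_+,\qquad q'=\beta_++\beta_--q.
$$
We use two binary experiments that depend only on whether the state is good.

The first sends a high signal in all good states and on a mass $t\beta_-$ of bad states. Action $1$ has posterior payoff $(1-t)/p$ after the high signal and a negative payoff after the low one. Hence
$$
R(q)\ge(1-t)(1-q/p).
$$

The second sends a high signal only on a mass $(1-t)\beta_+$ of good states. After the low signal, the payoff of action $1$ is a weighted average of $-(1-t)/p'$ and $-1/\beta_-$, so it is at most $-(1-t)/p'$. The quota forces action $1$ on a mass of low signals of at least $q-(1-t)\beta_+=p'-q'$. Hence
$$
R(q)\ge(1-t)(1-q'/p').
$$

Average the two bounds with weights proportional to $p$ and $p'$. Since $p+p'=(1+t)(q+q')$,
$$
R(q)\ge\frac{t(1-t)}{1+t}=3-2\sqrt2.
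$$
Thus $\Gamma\le3+2\sqrt2$.

For equality, let $\omega=\pm1$ be equally likely and $u(a,\omega)=a\omega$, so that $I=\frac12$. Use the quota $\frac12$. Given an experiment, suppose that the optimal strategy takes action $1$ with probability $x$ and earns $g$. By symmetry we may assume $x\le\frac12$.

Clearly $g\le x$. On the remaining signals, action $1$ has average payoff $-g/(1-x)$. Filling the quota at random from these signals loses at most
$$
\frac{x(\frac12-x)}{1-x}=\frac32-(1-x)-\frac1{2(1-x)}\le\frac32-\sqrt2=(3-2\sqrt2)\,I.\qquad∎
$$

*Proof of Lemma 5.* We choose the permutations in order of the length of their index. Fix $j\ge2$, and suppose that those indexed by strings shorter than $j-1$ have been chosen. For a string $z\in X^j$, let $z'=z_{\le j-1}$. Let $\xi$ be an independent uniform letter.

We claim that the permutations indexed by $X^{j-1}$ can be chosen so that, for every spread $Z\in X^j$,
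$$
(Y,h_Y(Z))\ \text{ is within }L^{-2}\text{ of }\ (Y,h_Y(Z'),\xi).\tag{6}
$$
Every spread distribution is a mixture of uniform distributions on sets of size $s=M^j/K$. By convexity of the distance, it suffices to treat $Z$ uniform on such a set $E$.

Draw the permutations independently and uniformly. Fix $E$ and a test set $H\subseteq\{1,\dots,L^6\}\times X^{j-1}$. Count the pairs $(y,z)$ with $z\in E$ and $(y,h_y(z))\in H$. Grouping them by $(y,z')$ writes this count as a sum of independent hypergeometric variables, with $L^6s$ draws in total. Its mean is
$$
L^6s\,\Pr\big((Y,h_Y(Z'),\xi)\in H\big).
$$

A hypergeometric variable $V$ with $k$ draws satisfies $\mathbf Ee^{\theta(V-\mathbf EV)}\le e^{k\theta^2/8}$ (Hoeffding, 1963, Section 6). The count therefore exceeds its mean by more than $L^{-2}\cdot L^6s$ with probability at most $e^{-2L^2s}$.

There are at most $(eK)^s$ sets $E$, and there are $2^{L^6M^{j-1}}\le2^s$ test sets $H$. For $L\ge10$,
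$$
\ln(2eK)<2+7L\ln L<2L^2.
$$
By the union bound, some choice of permutations works for all $E$ and $H$. This proves (6).

If $Z$ is spread, so is $Z'$. For $j=1$, the string $h_Y(Z)$ is empty and $(Y,h_Y(Z))$ is uniform. Induction on $j$ using (6) shows that $(Y,h_Y(Z))$ is within $(j-1)L^{-2}\le1/L$ of uniform. ∎
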